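# Subzero matrix completion on the hypercube: latent rank measures dependence, not dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A subzero completion of a nonnegative matrix $\mathbf S$ is a real matrix $\mathbf L$ with $\mathbf S=\max(0,\mathbf L)$. The signless Laplacian of the $d$-dimensional hypercube is known to have such a completion of rank $d+1$. We ask which feature of a weighted hypercube is detected by the *smallest* possible rank. It is not the dimension: for uniform weights and all $d\ge5$, this rank lies between 5 and 9. For general weights, let a graph $G$ record the coordinates on which the weights in each direction depend, and let $\mu$ be Haemers' minrank of its complement, a quantity that arises in index coding. We construct completions of rank at most $2\mu+9$. For example, the Gibbs sampler of an Ising model on any bipartite graph is the rectification of a matrix of rank at most 13. We also prove converses for generic weights. The rank is always $\Omega(\sqrt{\mu/\log d})$. If each coordinate is duplicated polynomially many times, which does not change $\mu$, then the rank is at least $\mu$, and it is at least $2\mu-2$ if $G$ is perfect or has a hub.

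## 1 Introduction

Low-rank models serve two purposes in data analysis. They compress a large matrix, and their rank is read as an estimate of the dimension of whatever produced it. Both uses have been proposed for the nonlinear model $\mathbf S=\max(0,\mathbf L)$, in which a sparse nonnegative matrix is obtained by rectifying the elements of a low-rank one [2, 3]. Saul, Huang, Bollweg, Soules, and Halikias [1] call $\mathbf L$ a *subzero matrix completion* of $\mathbf S$. We call the least rank of such a completion the *subzero rank* of $\mathbf S$ and denote it by $\rho(\mathbf S)$.

Two examples in [1] support the geometric reading. The signless Laplacian of a ring has a completion of rank 3, obtained by drawing the ring in the plane. That of the $d$-dimensional hypercube has a completion of rank $d+1$, obtained by drawing the cube in $\mathbb R^d$. It is tempting to conclude that the subzero rank recovers the dimension. But the lower bound in [1], the rank of a positive submatrix, never exceeds 2 on the hypercube, whatever weights are placed on its edges. What does the subzero rank of a weighted hypercube actually measure?

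We show that it measures how the coordinates depend on one another. Suppose that the weight of an edge in direction $i$ depends only on a set $N(i)$ of other coordinates. These sets form a directed graph $G$. Let $\mu$ be the least rank of a real $d\times d$ matrix with unit diagonal and with zeros in all positions $(i,j)$ such that $j\in N(i)$. We prove the following about the signless Laplacian $\mathbf S$.

1. For all such weights, $\rho(\mathbf S)\le 2\mu+9$.
2. For generic weights and $d\ge2$, we have $\rho(\mathbf S)\ge\max\big(\mu_f/2,\sqrt{\mu/(18\ln d)}\big)$, where $\mu_f$ is the fractional version of $\mu$.
3. Replace each coordinate by $q\ge24d^5$ copies, which leaves $\mu$ unchanged. Then generic weights give $\mu\le\rho(\mathbf S)\le2\mu+9$ for every $G$. If $G$ is perfect, or has a coordinate on which all others depend, then
$$2\mu-2\ \le\ \rho(\mathbf S)\ \le\ 2\mu+9 .$$

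One ingredient is borrowed. Göös, Harms, Imbach, and Sokolov [4] showed that the *sign pattern* of the hypercube can be realized in constant rank, and we adapt their argument to make the non-edges negative. Our main contribution is to determine the rank needed to match the *values* on the edges.

Section 2 treats uniform weights and defines the graph parameters. Section 3 constructs the completions, and Section 4 proves the lower bounds. Section 5 reviews related work, and Section 6 lists what remains open.

## 2 Motivation and examples

We index rows and columns by the $n=2^d$ vertices $x\in\{0,1\}^d$, and we call the $d$ coordinates *sites*. We write $|x|$ for the number of ones in $x$, and $x\oplus e_i$ for the neighbor of $x$ in direction $i$.

**Definition 1.** A *cube matrix* is a nonnegative $n\times n$ matrix $\mathbf S$ with $S_{xy}=0$ whenever $x$ and $y$ differ in two or more sites.

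The signless Laplacian of a weighted hypercube, which has edge weights off the diagonal and weighted degrees on it, is a cube matrix. Two distinct rows of a cube matrix are both positive in at most two columns, so no positive submatrix has rank greater than 2.

### 2.1 A quadratic test for adjacency

The hypercube is a unit-distance graph in the plane [5], a fact exploited in [4]. We use an explicit variant in which a hyperbola replaces the unit circle. Let
$$u(x)=\sum_{i=1}^d4^{i}x_i,\qquad v(x)=\sum_{i=1}^d4^{-i}x_i,\qquad \theta_{xy}=\big(u(x)-u(y)\big)\big(v(x)-v(y)\big).$$
Let $\mathcal U$ be the span of the nine functions $u^av^b$ with $0\le a,b\le2$. For fixed $x$, the expressions $1$, $\theta_{xy}$, and $\theta_{xy}^2$ belong to $\mathcal U$ as functions of $y$.

**Lemma 1.** *If $x=y$, then $\theta_{xy}=0$. If $x$ and $y$ are adjacent, then $\theta_{xy}=1$. Otherwise $\theta_{xy}^2-|\theta_{xy}|>1$.*

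*Proof.* The first two claims are immediate. In the remaining case, let $j<k$ be the first and last sites where $x$ and $y$ differ. Summing geometric series gives $|u(x)-u(y)|>\frac23 4^k$ and $|v(x)-v(y)|>\frac23 4^{-j}$. Hence $|\theta_{xy}|>\frac{16}9$, and $\theta_{xy}^2-|\theta_{xy}|>\frac{16}9\cdot\frac79>1$. ∎

It follows that the zeros of a cube matrix at non-edges can be treated as missing elements, at a cost of at most 9 in rank.

**Lemma 2.** *Let $\mathbf S$ be a cube matrix, and let $\mathbf K$ be a real matrix with $K_{xy}=S_{xy}$ for all adjacent $x,y$. Then $\mathbf S$ has a subzero completion $\mathbf L$ such that every row of $\mathbf L-\mathbf K$ lies in $\mathcal U$.*

*Proof.* Set
$$L_{xy}=K_{xy}+(S_{xx}-K_{xx})(1-\theta_{xy})-c\,(\theta_{xy}^2-\theta_{xy}).$$
By Lemma 1, this equals $S_{xy}$ on the diagonal and on the edges, and it is negative everywhere else when $c$ is large enough. ∎

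**Corollary 1.** *The signless Laplacian of every unweighted induced subgraph of a hypercube has subzero rank at most 9. In particular, this holds for all Cartesian products of trees and even rings.*

*Proof.* Let $\mathbf S$ have ones on all edges of the cube and the degrees of the subgraph on its diagonal. Apply Lemma 2 with $\mathbf K$ equal to the matrix of all ones, whose rows lie in $\mathcal U$. Then delete the rows and columns outside the subgraph. ∎

### 2.2 Example: uniform weights

Let $\mathbf S_\delta$ be the cube matrix with 1 on the diagonal and $\delta$ on every edge. This is the matrix completed with rank $d+1$ in [1, Proposition 5].

**Proposition 1.** *Let $0<\delta\le1$. The matrix*
$$L_{xy}=1+\delta\,\theta_{xy}-\theta_{xy}^2 \tag{1}$$
*is a subzero completion of $\mathbf S_\delta$ of rank at most 9. If $d\ge5$, then every subzero completion of $\mathbf S_\delta$ has rank at least 5.*

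*Proof.* By Lemma 1, eq. (1) equals 1 on the diagonal, equals $\delta$ on the edges, and is negative elsewhere. Its rows lie in $\mathcal U$, which proves the first claim.

The second claim uses the Radon argument familiar from neighborly polytopes. Let $\mathbf L$ be any subzero completion, and put $R_{xy}=\delta-L_{xy}$ for $|x|$ odd and $|y|$ even. Then $R_{xy}$ is zero on edges and positive otherwise. Suppose that the six rows $e_1,\dots,e_5$ and $e_1+e_2+e_3$ of $\mathbf R$ satisfy a nontrivial linear relation. The column $y=0$ shows that the last row has coefficient zero.

Let $c_1,\dots,c_5$ be the other coefficients. After a change of sign, we may assume that at least one is positive and at most two are negative. Choose a pair $\{j,k\}\subset\{1,\dots,5\}$ that contains the index of every negative coefficient and omits that of some positive one. In the column $y=e_j+e_k$ we then have $\sum_ic_iR_{e_iy}>0$, a contradiction. Thus $\operatorname{rank}(\mathbf R)\ge6$, and $\operatorname{rank}(\mathbf L)\ge5$. ∎

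The dimension remains visible in two ways. First, the collapse has a sharp threshold. The completion in [1] has elements $1-(1-\delta)\operatorname{dist}(x,y)$, with distance in the Hamming metric. For $0<\delta\le\frac12$ its rectification is $\mathbf S_\delta$. For $\frac12<\delta<1$ its principal submatrix on $e_1,\dots,e_d$ is positive and nonsingular, so the subzero rank of the rectification jumps from at most 9 to at least $d$.

Second, the elements in eq. (1) can be of order $n^4$, and some polynomial growth is unavoidable. Let $\delta<1$, and suppose that a completion has rank $r$ and elements bounded by $b$ in magnitude. Its $n$ rows are separated by at least $1-\delta$ in the maximum norm. Comparing volumes in the row space gives $n\le\big(1+\frac{2b}{1-\delta}\big)^r$.

### 2.3 Dependency graphs and minrank

We now allow the weights to vary.

**Definition 2.** A *dependency graph* $G$ assigns to each site $i$ a set $N(i)$ of other sites, on which $i$ is said to *depend*. We write $N[i]=N(i)\cup\{i\}$. A cube matrix is *$G$-local* if
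$$S_{x,\,x\oplus e_i}=w_i(x)\qquad\text{for all $x$ and $i$},$$
where each function $w_i$ depends only on the sites in $N(i)$. The $\sum_i2^{|N(i)|}$ entries in the tables of these functions are the *parameters* of $\mathbf S$. We call $\mathbf S$ *generic* if its parameters are algebraically independent over $\mathbb Q$.

A $G$-local matrix is symmetric, and its diagonal is unrestricted. Parameters drawn from any joint density are generic with probability one.

**Definition 3.** A real $d\times d$ matrix $\mathbf M$ *fits* $G$ if $M_{ii}=1$ for all $i$ and $M_{ij}=0$ for all $j\in N(i)$. Let $\mu(G)$ be the least rank of such a matrix. Let $\mu_f(G)$ be the infimum of $\operatorname{rank}(\mathbf M)/t$ over all $t\ge1$ and all real matrices of $t\times t$ blocks with $\mathbf M_{ii}=\mathbf I_t$ and $\mathbf M_{ij}=\mathbf 0$ for $j\in N(i)$.

These are the minrank [6] and the fractional minrank [8, 9] of the complement of $G$. Let $\chi(G)$ be the chromatic number of the underlying undirected graph. Let $\kappa(G)$ be the length of the longest sequence of sites in which each depends on all earlier ones. Then
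$$\kappa(G)\le\mu_f(G)\le\mu(G)\le\chi(G). \tag{2}$$
Indeed, such a sequence indexes a block triangular submatrix with identity blocks on its diagonal, and the matrix indicating equal colors in a proper coloring fits $G$. If $G$ is undirected, then $\kappa(G)$ is its clique number. Hence all four quantities coincide for perfect graphs.

We write $G[I]$ for the dependency graph induced on a set of sites $I$. If the sets $I_1,\dots,I_k$ cover all sites, then
$$\mu(G)\le\mu(G[I_1])+\dots+\mu(G[I_k]). \tag{3}$$
To see this, shrink the cover to a partition and use a block diagonal matrix.

## 3 Construction

### 3.1 Completions from index codes

The parameter $\mu$ has an operational meaning in index coding [7]. A sender holds $d$ numbers. Receiver $j$ wants the $j$th and already knows the others, except for those indexed by sites that depend on $j$. Then $\mu$ is the least number of linear combinations that the sender must broadcast.

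Our construction stores one such broadcast at each vertex of the cube. Subtracting the broadcasts at the two ends of an edge in direction $j$ cancels the terms that receiver $j$ would have known.

**Proposition 2.** *Every $G$-local matrix satisfies $\rho(\mathbf S)\le2\mu(G)+9$.*

*Proof.* Let $\mu=\mu(G)$, and choose $\boldsymbol\alpha_i,\boldsymbol\beta_j\in\mathbb R^\mu$ such that the matrix $(\boldsymbol\alpha_i\cdot\boldsymbol\beta_j)$ fits $G$. No $\boldsymbol\beta_j$ vanishes, so some vector $\boldsymbol\lambda$ has $\boldsymbol\lambda\cdot\boldsymbol\beta_j\ne0$ for all $j$. Rescaling each pair $\boldsymbol\alpha_j,\boldsymbol\beta_j$ by reciprocal factors, we may assume that $\boldsymbol\lambda\cdot\boldsymbol\beta_j=4^j$. Define
$$\boldsymbol\phi(x)=\sum_ix_i\,w_i(x)\,\boldsymbol\alpha_i,\qquad \boldsymbol h(x)=\sum_jx_j\,\boldsymbol\beta_j,$$
and let
$$K_{xy}=\big(\boldsymbol\phi(y)-\boldsymbol\phi(x)\big)\cdot\big(\boldsymbol h(y)-\boldsymbol h(x)\big). \tag{4}$$

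Consider an edge with $x_j=0$ and $y=x\oplus e_j$. Since $\boldsymbol h(y)-\boldsymbol h(x)=\boldsymbol\beta_j$ and $w_j(y)=w_j(x)$, we have
$$K_{xy}=w_j(x)+\sum_{i\ne j}x_i\,\big(w_i(y)-w_i(x)\big)\,(\boldsymbol\alpha_i\cdot\boldsymbol\beta_j).$$
If $j\notin N(i)$, then $w_i(y)=w_i(x)$. If $j\in N(i)$, then $\boldsymbol\alpha_i\cdot\boldsymbol\beta_j=0$. So the sum vanishes, and because $\mathbf K$ is symmetric, it agrees with $\mathbf S$ on all edges.

Now take the completion from Lemma 2. Its rows lie in the span of $\mathcal U$, the $\mu$ coordinates of $\boldsymbol\phi$, the $\mu$ coordinates of $\boldsymbol h$, and the function $\boldsymbol\phi\cdot\boldsymbol h$. Because $\boldsymbol\lambda\cdot\boldsymbol h=u$ already belongs to $\mathcal U$, this span has dimension at most $2\mu+9$. ∎

### 3.2 Example: single-site Markov chains

A Markov chain on $\{0,1\}^d$ that flips at most one site per step has a cube matrix as its transition matrix. This matrix need not be symmetric, but the construction still applies.

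**Corollary 2.** *Let $\mathbf T$ be the transition matrix of such a chain, and suppose that the probability of flipping site $i$ depends only on the sites in $N[i]$. Then $\rho(\mathbf T)\le4\mu(G)+11$. If the chain is reversible with respect to a positive distribution $\pi$, then $\rho(\mathbf T)\le2\mu(G)+9$.*

*Proof.* In the reversible case, the matrix
$$S_{xy}=\sqrt{\pi(x)/\pi(y)}\;T_{xy}=\sqrt{T_{xy}T_{yx}}$$
is $G$-local. Scaling rows and columns by positive numbers preserves the subzero rank, so Proposition 2 applies.

In general, let $w_i^+$ and $w_i^-$ be the probabilities of flipping site $i$ up and down, as functions of the sites in $N(i)$. Eq. (4) reproduces real weights of either sign. Use it to construct $\mathbf K'$ from the weights $\frac12(w_i^++w_i^-)$ and $\mathbf K''$ from the weights $\frac12(w_i^+-w_i^-)$. With $\sigma(k)=(-1)^{\lfloor k/2\rfloor}$, we have $\sigma(|x|)\,\sigma(|y|-1)=|y|-|x|$ on every edge. Hence
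$$K_{xy}=K'_{xy}+\sigma(|x|)\,\sigma(|y|-1)\,K''_{xy}$$
agrees with $\mathbf T$ on the edges. The second term has rank at most $2\mu+2$, and adding this to the count in Proposition 2 gives $4\mu+11$. ∎

The reversible case covers the random-scan Gibbs and Metropolis samplers of every positive binary Markov random field on $G$. By eq. (2), their subzero rank is at most 13 when $G$ is bipartite. This includes restricted Boltzmann machines and Ising models on finite subsets of $\mathbb Z^k$, with any number of spins and with arbitrary couplings and fields.

## 4 Lower bounds

In this section $\mathbf S$ is a generic local matrix, and $\mathbf L$ is any real matrix of rank $r$ that agrees with $\mathbf S$ on the edges. We make no use of signs, so the bounds also hold for ordinary matrix completion. The idea is to differentiate the factors of $\mathbf L$ with respect to the weights and to assemble the derivatives into a matrix that fits $G$.

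### 4.1 Variations and pinning

Factor $\mathbf L=\mathbf A\mathbf B^\top$, where both factors have $r$ columns. Let $\boldsymbol p(x)$ be row $x$ of $\mathbf A$ if $|x|$ is even, and row $x$ of $\mathbf B$ if $|x|$ is odd. Since $\mathbf S$ is symmetric, $\boldsymbol p(x)\cdot\boldsymbol p(y)=S_{xy}$ on every edge.

The factors are not given as smooth functions of the weights, so we differentiate algebraically. Let $\mathbb F\subset\mathbb R$ be the field generated by the coordinates of all the vectors $\boldsymbol p(x)$. It contains the parameters, which extend to a transcendence basis of $\mathbb F$ over $\mathbb Q$. In characteristic zero, derivations extend along algebraic field extensions [10, Ch. VIII, §5]. Hence for each parameter $\omega$ there is a derivation $\partial_\omega$ of $\mathbb F$ that sends $\omega$ to 1 and every other parameter to 0.

A *variation* is a real linear combination $\partial:\mathbb F\to\mathbb R$ of these derivations, applied to vectors coordinatewise. Variations are additive and obey the product rule, so on every edge
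$$\partial\boldsymbol p(x)\cdot\boldsymbol p(y)+\boldsymbol p(x)\cdot\partial\boldsymbol p(y)=\partial S_{xy}. \tag{5}$$
We say that $\partial$ *pins* the vertex $y$ if $\partial\boldsymbol p(y)=\mathbf 0$. In that case the second term in eq. (5) disappears.

**Lemma 3.** *Let $\Omega$ be a set of parameters and $P$ a set of vertices. For all but at most $r|P|$ parameters $\omega\in\Omega$, some variation sends $\omega$ to 1, sends every parameter outside $\Omega$ to 0, and pins every vertex in $P$.*

*Proof.* Consider the variations $\sum_{\omega\in\Omega}c_\omega\partial_\omega$. Pinning $P$ imposes $r|P|$ homogeneous linear equations on $\boldsymbol c\in\mathbb R^\Omega$. The solutions form a subspace of codimension at most $r|P|$, and at most $r|P|$ coordinates can vanish identically on it. For any other coordinate $\omega$, choose a solution with $c_\omega=1$. ∎

### 4.2 Bounds for every dependency graph

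The first bound needs no pinning.

**Proposition 3.** *Every generic $G$-local matrix satisfies $\rho(\mathbf S)\ge\frac12\mu_f(G)$.*

*Proof.* Let $e$ be an edge in direction $i$, and let $\omega(e)$ be the parameter it carries. Let $C_e$ be the subcube through $e$ in which exactly the sites of $N[i]$ vary. No other edge of $C_e$ carries $\omega(e)$. Define $\boldsymbol f_e(x)=\partial_{\omega(e)}\boldsymbol p(x)$ for $x\in C_e$, and $\boldsymbol f_e(x)=\mathbf 0$ otherwise. For each edge $e'=\{x,y\}$, put
$$M_{ee'}=\boldsymbol f_e(x)\cdot\boldsymbol p(y)+\boldsymbol p(x)\cdot\boldsymbol f_e(y).$$
Row $e$ of this matrix is the image of $\boldsymbol f_e\in\mathbb R^{rn}$ under a fixed linear map. Therefore $\operatorname{rank}(\mathbf M)\le rn$.

Suppose that the direction of $e'$ belongs to $N[i]$. Then $e'$ is either disjoint from $C_e$ or contained in it. In the first case $M_{ee'}=0$. In the second, eq. (5) gives $M_{ee'}=\partial_{\omega(e)}\omega(e')$, which is 1 if $e'=e$ and 0 otherwise.

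Grouping the edges by direction thus gives blocks of size $t=n/2$, with $\mathbf M_{ii}=\mathbf I_t$ and $\mathbf M_{ij}=\mathbf 0$ for $j\in N(i)$. Hence $\mu_f(G)\le rn/t=2r$. ∎

For a perfect graph $G$, Propositions 2 and 3 already determine the generic subzero rank up to a constant factor:
$$\tfrac12\chi(G)\le\rho(\mathbf S)\le2\chi(G)+9 .$$
For general graphs, we obtain a bound in terms of $\mu$ itself by pinning vertices at random.

**Proposition 4.** *If $d\ge2$, then every generic $G$-local matrix satisfies $\rho(\mathbf S)\ge\sqrt{\mu(G)/(18\ln d)}$.*

*Proof.* Place each vertex in $P$ independently with probability $\frac1{4r}$. Call site $i$ *good at $x$* if some vector $\boldsymbol\alpha_i\in\mathbb R^r$ satisfies
$$\boldsymbol\alpha_i\cdot\boldsymbol p(x\oplus e_i)=1,\qquad \boldsymbol\alpha_i\cdot\boldsymbol p(x\oplus e_j)=0\quad\text{for all $j\in N(i)$ with $x\oplus e_j\in P$}.$$

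Fix $i$, and partition the cube into subcubes $C$ in which exactly the sites of $N[i]$ vary. The $|C|/2$ edges of $C$ in direction $i$ carry distinct parameters. Apply Lemma 3 to these parameters and to the vertices $P\cap C$. For at least $|C|/2-r|P\cap C|$ of these edges $\{x,y\}$, we obtain a variation with $\partial S_{xy}=1$.

For each such edge, one of the two terms in eq. (5) is nonzero, say $\partial\boldsymbol p(x)\cdot\boldsymbol p(y)$. If $j\in N(i)$ and $x\oplus e_j\in P$, then this neighbor is pinned, and eq. (5) gives $\partial\boldsymbol p(x)\cdot\boldsymbol p(x\oplus e_j)=0$. So a multiple of $\partial\boldsymbol p(x)$ shows that $i$ is good at $x$. Edges in the same direction are disjoint. Summing over subcubes, we find that $i$ is good at no fewer than $n/2-r|P|$ vertices. The expectation of this quantity is $n/4$.

Now choose $x$ uniformly and independently of $P$. Let $I$ be the set of sites $i$ that are good at $x$ and satisfy $x\oplus e_i\in P$. Given $x$, these two events are independent, because the first depends only on which of the vertices $x\oplus e_j$ with $j\in N(i)$ belong to $P$. Each site therefore lies in $I$ with probability at least $\frac1{16r}$. Moreover, the matrix $\big(\boldsymbol\alpha_i\cdot\boldsymbol p(x\oplus e_j)\big)_{i,j\in I}$ fits $G[I]$, so $\mu(G[I])\le r$.

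Draw $k=\lfloor16r\ln d\rfloor+1$ independent copies of $I$. They fail to cover all sites with probability at most $d\exp(-k/16r)<1$. By eq. (3), $\mu(G)\le rk\le18r^2\ln d$. ∎

### 4.3 Counterexample: autoregressive weights

Few parameters do not guarantee a low rank. Let $N(i)=\{1,\dots,i-1\}$, so that each site depends on its predecessors. Then there are only $n-1$ parameters, which is fewer than the degrees of freedom of an $n\times n$ matrix of rank *one*. Yet $\kappa(G)=d$, so eq. (2) and Proposition 3 give $\rho(\mathbf S)\ge d/2$ for generic weights.

### 4.4 Matching bounds for duplicated sites

The square root in Proposition 4 arises because we could afford to pin only a small fraction of the neighbors of $x$. This loss disappears when sites come in many copies.

**Definition 4.** The graph $G^{(q)}$ has $q$ copies of each site of $G$. Each copy of $i$ depends on all copies of the sites in $N(i)$, and on no others.

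If $\mathbf M$ fits $G$, then its Kronecker product with the $q\times q$ matrix of ones fits $G^{(q)}$. Since $G$ is also an induced subgraph of $G^{(q)}$, we have $\mu(G^{(q)})=\mu(G)$. The upper bound $2\mu(G)+9$ therefore holds for all $q$.

In this subsection $\mathbf S$ is $G^{(q)}$-local, and $d$ still denotes the number of sites of $G$. A *slot* is a set of $m$ copies of one site. Fix a family of disjoint slots. A *selection* $z$ picks one copy $z_a$ from each slot $a$, and we identify it with the vertex whose ones are exactly at the selected copies. We write $z^a$ for the vertex obtained by emptying slot $a$, and $z^{ab}$ for the vertex obtained by emptying slots $a$ and $b$.

Each vertex $z^a$ is shared by $m$ selections, which makes it cheap to pin.

**Lemma 4.** *Let $I$ be a set of slots and $i$ a site of $G$. To each selection $z$, assign a parameter $\omega(z)$ belonging to some copy of $i$, and a vertex $y_a(z)$ for each $a\in I$. Suppose that*

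- *$\omega(z)$ is injective in $z$ once the choices outside $I$ are fixed, and*
- *$y_a(z)$ does not depend on $z_a$.*

*Let $z$ be uniformly random. Then, with probability at least $1-r|I|/m$, some variation sends $\omega(z)$ to 1, pins $y_a(z)$ for all $a\in I$, and sends to 0 every parameter not belonging to a copy of $i$.*

*Proof.* Fix the choices outside $I$. As the remaining choices vary, we obtain $m^{|I|}$ distinct parameters $\omega(z)$ and at most $|I|\,m^{|I|-1}$ vertices $y_a(z)$. Apply Lemma 3 to these two sets. ∎

**Proposition 5.** *If $q\ge d^3$, then every generic $G^{(q)}$-local matrix satisfies $\rho(\mathbf S)\ge\mu(G)$.*

*Proof.* Suppose that $r<\mu(G)\le d$. Use one slot of size $m=q$ for each site. For each $i$, apply Lemma 4 with $I=N[i]$, with $\omega(z)$ the parameter on the edge $\{z,z^i\}$, and with $y_j(z)=z^j$. This parameter determines $z_j$ for every $j\in N[i]$, so the hypotheses hold.

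Each application fails with probability at most $rd/q<1/d$. Hence some $z$ succeeds for all $i$. Let $\partial_i$ be the resulting variations. By eq. (5), the product $\partial_i\boldsymbol p(z)\cdot\boldsymbol p(z^j)$ equals 1 if $j=i$ and 0 if $j\in N(i)$. These products form a matrix of rank at most $r$ that fits $G$, a contradiction. ∎

As an illustration, let $G$ be a uniformly random undirected graph on $d$ sites. With high probability $\mu(G)=\Theta(d/\log d)$ [11, Theorem 1.4]. The generic subzero rank for $G^{(q)}$ is then $\Theta(d/\log d)$ for every $q\ge d^3$, although all of its cliques have size $O(\log d)$.

Our last result shows that the factor of 2 in Proposition 2 is necessary. Both endpoints of an edge must store an index code, and we can force the two codes into orthogonal subspaces.

**Proposition 6.** *Fix a site $j_0$ of $G$, and let $D$ be the set of sites that depend on it. If $q\ge24d^5$, then every generic $G^{(q)}$-local matrix satisfies $\rho(\mathbf S)\ge2\mu(G[D])$.*

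*Proof.* We may assume that $r\le2d-1$, since otherwise there is nothing to prove. Let $m=12d^4$. Use one slot for each site in $D$, together with a set $H$ of $r+1$ disjoint slots made from copies of $j_0$. These exist because $(r+1)m\le q$. For $i\in D$, write $N_i=N[i]\cap D$. We apply Lemma 4 in two ways.

- **(a)** For each $i\in D$, let $I=N_i\cup H$. Let $\omega(z)$ be the parameter on $\{z,z^i\}$, and let $y_a(z)=z^a$. Denote the resulting variation by $\partial_i$.
- **(b)** For each $i\in D$ and $t\in H$, let $I=N_i\cup(H\setminus\{t\})$. Let $\omega(z)$ be the parameter on $\{z^t,z^{ti}\}$. Let $y_a(z)=z^{ta}$ for $a\in N_i$, and $y_a(z)=z^a$ for $a\in H\setminus\{t\}$. Denote the resulting variation by $\partial_{it}$.

In both cases $\omega(z)$ determines all choices in $I$, because $i$ depends on $j_0$ and on the other sites of $N_i$. Also $y_a(z)$ does not depend on $z_a$. There are at most $d(2d+1)$ applications, each with $|I|\le3d$, so the total probability of failure is at most
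$$\frac{d(2d+1)\cdot(2d-1)\cdot3d}{12d^4}<1 .$$
Fix a selection $z$ for which all of them succeed, and let
$$W=\operatorname{span}\{\boldsymbol p(z^s):s\in H\}\subseteq\mathbb R^r .$$

First we bound the dimension of $W^\perp$. By (a) and eq. (5), the product $\partial_i\boldsymbol p(z)\cdot\boldsymbol p(z^a)$ equals 1 for $a=i$ and 0 for every other $a\in N_i\cup H$. Thus each vector $\partial_i\boldsymbol p(z)$ lies in $W^\perp$, and the matrix $\big(\partial_i\boldsymbol p(z)\cdot\boldsymbol p(z^j)\big)_{i,j\in D}$ fits $G[D]$. It follows that $\dim W^\perp\ge\mu(G[D])$.

Next we bound the dimension of $W$. The $r+1$ vectors $\boldsymbol p(z^s)$ lie in $\mathbb F^r$, so for some $t\in H$ we can write
$$\boldsymbol p(z^t)=\sum_{s\in H\setminus\{t\}}c_s\,\boldsymbol p(z^s),\qquad c_s\in\mathbb F .$$
The variation $\partial_{it}$ pins every vertex on the right side. By the product rule,
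$$\partial_{it}\boldsymbol p(z^t)=\sum_{s\in H\setminus\{t\}}(\partial_{it}c_s)\,\boldsymbol p(z^s)\ \in\ W .$$
By (b) and eq. (5), the matrix $\big(\partial_{it}\boldsymbol p(z^t)\cdot\boldsymbol p(z^{tj})\big)_{i,j\in D}$ also fits $G[D]$. Hence $\dim W\ge\mu(G[D])$, and therefore $r=\dim W+\dim W^\perp\ge2\mu(G[D])$. ∎

Call a site a *hub* if all other sites depend on it.

**Corollary 3.** *Suppose that $G$ is perfect or has a hub, and let $q\ge24d^5$. Then every generic $G^{(q)}$-local matrix satisfies*
$$2\mu(G)-2\ \le\ \rho(\mathbf S)\ \le\ 2\mu(G)+9 .$$

*Proof.* If $j_0$ is a hub, then $\mu(G[D])\ge\mu(G)-1$ by eq. (3). If $G$ is perfect, choose $j_0$ in a largest clique, and the same inequality follows from eq. (2). Now apply Propositions 2 and 6. ∎

Adding a hub to a graph raises $\mu$ by at most one. Thus every dependency graph is one site away from a graph to which Corollary 3 applies.

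## 5 Related work

The rectified low-rank model was developed by Saul [2, 3], and most later work concerns algorithms for fitting it; see [1, 12] and the references there. Exact constructions for rings, hypercubes, and block diagonal matrices appear in [1]. For the weaker task of matching only the signs of an adjacency matrix, rank $2\Delta+1$ suffices for maximum degree $\Delta$ [13], and rank $O(a^2)$ suffices for arboricity $a$ [14]. On the hypercube both of these bounds grow with $d$.

The closest earlier result is that of Göös, Harms, Imbach, and Sokolov [4]. They proved that the pattern of pairs at Hamming distance $k$ has sign rank $2^{O(k)}$, independent of $d$. For $k=1$ they observed that this follows from the planar unit-distance drawing of [5], by adding a large multiple of the square of a matrix that vanishes on the edges. Lemmas 1 and 2 adapt that argument. A constant upper bound for uniform weights is a short step from their work, and Section 2 contributes only the explicit formula and constants. Their results concern Boolean matrices. All the generic signless Laplacians in Section 4 have the sign pattern of the unweighted cube, so sign rank cannot tell them apart from it.

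Haemers [6] introduced minrank to bound the Shannon capacity, and Bar-Yossef, Birk, Jayram, and Kol [7] showed that it characterizes linear index codes. Their encoding and decoding maps are the model for eq. (4). The fractional version is due to Blasiak [8] and was studied further by Bukh and Cox [9]. Minrank has also been used to bound the dimension of geometric representations of a graph [11]. Here it is applied to the dependency graph, which is exponentially smaller than the graph being represented. We are not aware of an earlier link between this parameter and completions of weighted hypercubes.

Eq. (5) is the standard linearization in the rigidity-theoretic and algebraic approaches to matrix completion [15, 16]. Those works study generic low-rank matrices or independently varying observations. In our setting one parameter may be repeated on exponentially many edges, which is why the restriction to subcubes and the pinning arguments are needed.

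## 6 Discussion

The subzero rank of a weighted hypercube is governed by the minrank of its dependency structure. It can be constant on a cube of any dimension, and it can grow linearly with the dimension even when the weights have few parameters. The smallest rank that reproduces a sparse matrix exactly should therefore not be read as an intrinsic dimension without further assumptions, such as a bound on the size of the negative elements.

Several questions remain open. For uniform weights, we have located the subzero rank only between 5 and 9. We do not know whether the generic rank is $\Omega(\mu)$ without duplicating sites, or whether the bound $2\mu-O(1)$ holds for duplicated graphs that are neither perfect nor have a hub. Finally, our lower bounds concern exact completions of generic weights. They do not cover approximate completions, nor the Gibbs samplers of pairwise models, whose weights satisfy algebraic relations.
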